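\documentclass[letterpaper, 11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\qed}{\hfill$\triangle$\medskip}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\En}{\mathsf{H}}
\newcommand{\kn}{\mathrm{k}}

\title{\LARGE \bf A Sharp Separation Bound for Long-Run $H_{\infty}$ Filtering of
Bounded Lipschitz Systems with Unknown Nonlinearities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much $H_\infty$ performance can be lost when the
nonlinearity of a Lipschitz system is unknown to the filter. States, inputs,
input rates and disturbances are bounded, the unknown function ranges over a
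compact family, and gains are measured in the long-run mean-square sense. Let
$\mu_\kn$ be the best attenuation level of a causal filter that is told the
nonlinearity, and $\mu_\infty$ that of a noncausal smoother that is not. We prove
that the best level $\mu_0$ of a causal filter that is not told it satisfies
$\max(\mu_\kn,\mu_\infty)\le\mu_0\le(\mu_\kn^2+\mu_\infty^2)^{1/2}$. The upper bound
is sharp and needs no excitation, matching or minimum phase condition. Up to an
arbitrarily small mean-square residual, $\mu_0$ is achieved by stable linear
filters followed by a polynomial map. If the nonlinearity varies in time
according to a flow on a compact space, the bound holds for all plants if and
only if the flow has zero topological entropy. For such flows we also give a
sufficient LMI test and, when the nominal dynamics are linear in the state, the
exact worst-case threshold on the Lipschitz constant of a tolerable uncertainty.
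\end{abstract}

\section{Introduction}

Observers for Lipschitz nonlinear systems have been studied since Thau
\cite{Thau} gave a sufficient condition for their stability. Raghavan and Hedrick
\cite{Raghavan} and Rajamani \cite{Rajamani} developed design procedures, and
de Souza, Xie and Wang \cite{deSouza} treated $H_\infty$ disturbance attenuation.
Abbaszadeh and Marquez \cite{AM} expressed the design through linear matrix
inequalities (LMIs) in which the admissible Lipschitz constant and the
attenuation level are optimized together. Their reason for enlarging the
Lipschitz constant is robustness: the surplus is offered as a margin against
additive nonlinear uncertainty \cite[Proposition 1]{AM}. That argument applies
the design to the perturbed nonlinearity. It therefore shows that the gain
remains valid when the observer contains a copy of the perturbation. It leaves
open what can be achieved when the perturbation is really unknown, a question
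whose counterpart for feedback was raised by Xie and Guo \cite{XieGuo}.

One approach regards the unknown term as an arbitrary input. Exact estimation
then requires the invariant zeros to be stable \cite{Hautus}. Another approach is
to learn the term. Adaptive and learning observers do this for a given
parametrization, usually under matching or excitation conditions or with a
bounded residual error \cite{Cho,Didinsky,Tyukin,Chakrabarty,Taghavifar}. These
are sufficient conditions for particular filters. The closest work on the limits
of all filters is that of Kjellqvist and Rantzer \cite{KR}, who constructed a
minimax estimator for a finite set of linear models, and of Kjellqvist
\cite{Kjellqvist}, who bounded its level from above and below by Riccati
recursions. Their criterion is the error at a terminal time, which differs from
the long-run criterion used here.

A filter with an unknown model has two handicaps. It cannot see the future, and
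it does not know the plant. Each handicap alone gives a simpler problem. The
first is the filtering problem with a known model, which the Lipschitz observer
literature addresses. The second is off-line smoothing with an unknown model,
which involves no causality constraint. We show that, on bounded runs and for
every compact family of nonlinearities, the squared optimal level of the full
problem is at most the sum of the squared levels of these two problems. In
particular, the two simpler problems determine the optimal level within a factor
$\sqrt2$, whatever the dimension or the size of the family. The bound is sharp.
It extends to uncertainty generated by a compact flow exactly when that flow has
zero entropy.

The proofs use several classical ideas. Least favorable priors come from minimax
estimation \cite{Verdu,No}, and the passage from worst-case time averages to
invariant measures from ergodic optimization \cite{Jenkinson}. Linear filters
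followed by a static map are the structure of Boyd and Chua \cite{BoydChua} and
of the Kazantzis--Kravaris/Luenberger observer \cite{Andrieu}. The zero entropy
case of Lemma~\ref{lem} is a form of a classical independence property of zero
entropy factors \cite{Glasner}, and Furstenberg \cite{Furstenberg} already
connected such properties with filtering. The contribution here is the worst-case
separation bound, its sharpness, its converse and its consequences.

Section 2 states the problem. Section 3 gives a formula for the optimal
performance and a finite-dimensional filter that approaches it. Section 4 proves
the separation bound, its sharpness and the converse. Section 5 derives an LMI
test and the tolerable Lipschitz constant, and Section 6 applies them to a plant
from \cite{AM}.

\section{Preliminaries and Problem Statement}

We study the plant
\begin{align}
\dot x(t)&=Ax(t)+\Phi(x,u)+G\Delta(\theta(t),x,u)+Bw(t),\label{sys1}\\
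y(t)&=Cx(t)+Dw(t),\qquad z(t)=Hx(t).\label{sys2}
\end{align}
The \emph{data} are $u$ and $y$, the disturbance is $w$, and $z$ is to be
estimated. No rank condition is imposed on $B$, $C$, $D$ or $H$. With $|\cdot|$
the Euclidean norm, the signals satisfy
\begin{equation}
x(t)\in\D,\qquad u(t)\in\mathcal U,\qquad |u(t)-u(s)|\le\bar u|t-s|,\qquad
|w(t)|\le\bar w,\label{bounds}
\end{equation}
where $\D\subset\mathbb R^n$ is compact and convex and $\mathcal U$ is compact.
The functions $\Phi$ and $\Delta$ are continuous, and Lipschitz in $x\in\D$ with
constants $\gamma$ and $\delta$.

The unknown $\theta$ lies in a compact metric space $\Theta$ and evolves as
$\theta(t)=\varphi_t(\theta)$ under a continuous flow $\varphi$. We write $h$ for
the topological entropy of $\varphi_1$, with natural logarithms. The principal
case is \emph{constant uncertainty}. There $\varphi_t$ is the identity, $h=0$, and
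$\Theta$ is any compact set of functions on $\D\times\mathcal U$, for instance all
functions with a given bound and given Lipschitz constants. Quasi-periodic
variation with unknown bounded frequencies also has $h=0$.

A \emph{run} on an interval is a quadruple $(\theta,x,u,w)$ satisfying
(\ref{sys1})--(\ref{bounds}) there. It is \emph{complete} if the interval is
$\mathbb R$. We assume that a complete run exists. The region $\D$ need not be
invariant: guarantees apply as long as the state remains in it.

An \emph{estimator with lag} $\tau\in[0,\infty]$ on $[0,T]$ is a Borel function
$\hat z$ of $(t,u,y)\in[0,T]\times C[0,T]\times L_2[0,T]$ such that $\hat z(t)$
depends only on the data up to time $t+\tau$. Lag $0$ gives a \emph{filter} and
lag $\infty$ a \emph{smoother}. An \emph{informed filter} has lag $0$ and may also
use $\theta$. We label these classes by $i=\tau$ and $i=\kn$ (known model), and
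define
\begin{align}
\rho_i(\mu)&=\limsup_{T\to\infty}\ \frac1T\ \inf_{\hat z}\ \sup_{\text{runs on }[0,T]}
\int_0^T\big(|z-\hat z|^2-\mu^2|w|^2\big)\,dt,\label{rho}\\
\mu_i&=\inf\{\mu\ge0:\rho_i(\mu)\le0\},\qquad \inf\emptyset=\infty.
\end{align}
Thus $\rho_i$ is the optimal trade-off curve between disturbance attenuation and
residual mean-square error, and $\mu_i$ is the optimal long-run $H_\infty$ level.
For example, an observer which copies the nonlinearity and has $L_2$ gain $\mu$,
up to a bounded initial-condition term, shows that $\mu_\kn\le\mu$. We have two
aims:
\begin{itemize}
\item to bound $\rho_0$ and $\mu_0$ in terms of the informed filter and the smoother;
\item to find which uncertainties can be tolerated.
\end{itemize}

\section{The Optimal Trade-off Curve}

We first express (\ref{rho}) through stationary random runs. Let $\Omega$ be the
set of all $(\theta,x,u,w)$ defined on $\mathbb R$ that satisfy (\ref{bounds}) and
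in which $x$ is Lipschitz with a constant equal to the maximum norm of the right
side of (\ref{sys1}). We use locally uniform convergence for $x$ and $u$, and the
weak$^*$ topology of $L_\infty$ for $w$ and $y$. Then $\Omega$ is compact and
metrizable, the data depend continuously on $\omega\in\Omega$, and the time shift
$S_t$ is a continuous flow. Every run on $[0,T]$ extends to an element of
$\Omega$. By the integral form of (\ref{sys1}), the elements that are runs on a
given interval form a closed set.

A \emph{stationary law} is a shift-invariant probability measure $m$ on the
complete runs. These laws form a nonempty, convex, weakly compact set. Let $\Y_t$
be the $\sigma$-algebra generated by the data on $(-\infty,t]$, and let
$\Y_\infty$ be generated by all the data. Given $m$, write $\|\cdot\|$ for the norm
of $L_2(m)$, and $E_t$ and $E_t^\theta$ for the conditional expectations given
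$\Y_t$ and given $\Y_t\vee\sigma(\theta)$. Put
\[
\Er_\tau(m)=\|z(0)-E_\tau z(0)\|^2,\qquad
\Er_\kn(m)=\|z(0)-E_0^\theta z(0)\|^2,\qquad W(m)=\int q\,dm,
\]
where $q(\omega)=\int_0^1|w|^2dt$. The function $q$ is bounded and lower
semicontinuous on $\Omega$.

\begin{theorem}\label{thm:var}
Consider the system (\ref{sys1})--(\ref{bounds}) with any flow $\varphi$. For
each class $i$ and each $\mu\ge0$, the function $\Er_i-\mu^2W$ is upper
semicontinuous on the stationary laws and
\begin{equation}
\rho_i(\mu)=\max_m\ \big[\Er_i(m)-\mu^2W(m)\big].\label{var}
\end{equation}
Moreover, for all $\beta,\epsilon>0$ there are an integer $N$, a polynomial map
$R$ and a constant $c$ such that the filter
\begin{equation}
\dot\xi_j=-j\beta\,\xi_j+\begin{bmatrix}u\\y\end{bmatrix},\quad\xi_j(0)=0,\quad
j=1,\dots,N,\qquad\hat z=R(\xi_1,\dots,\xi_N)\label{filter}
\end{equation}
satisfies, for every $T$ and every run on $[0,T]$,
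\begin{equation}
\int_0^T|z-\hat z|^2dt\le\mu^2\int_0^T|w|^2dt+(\rho_0(\mu)+\epsilon)T+c.\label{perf}
\end{equation}
\end{theorem}

\pf Let $v$ be the supremum of the bracket in (\ref{var}). Draw a run from a
stationary law $m$. For an estimator of class $i$, stationarity gives
$\|z(t)-\hat z(t)\|^2\ge\Er_i(m)$ at every $t$, while $\int_0^T|w|^2dt$ has mean
$TW(m)$. A supremum is at least a mean, so $\rho_i(\mu)\ge v$.

For the opposite inequality, define a linear space $\mathcal A_i$ of continuous
vector functions on $\Omega$. For $i=0$, take the polynomials in finitely many of
\[
\xi_j^\circ(\omega)=\int_{-\infty}^0e^{j\beta s}\begin{bmatrix}u(s)\\y(s)\end{bmatrix}ds,
\qquad j\ge1.
\]
For $i=\kn$, allow the coefficients to be continuous functions of $\theta$. For a
lag $\tau>0$, take the polynomials in finitely many integrals of the data over
bounded intervals to the left of $\tau$. In each case the information available
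at time $0$ ranges over a compact metrizable space, and these functions separate
its points. For the $\xi_j^\circ$, this follows from the substitution
$r=e^{\beta s}$ and the density of polynomials on $[0,1]$. By the
Stone--Weierstrass theorem and the density of continuous functions in $L_2$,
\[
\Er_i(m)-\mu^2W(m)=\inf_{g\in\mathcal A_i}\int f_g\,dm,\qquad
f_g=|z(0)-g|^2-\mu^2q.
\]
The integral is convex and sup-norm continuous in $g$. It is affine and upper
semicontinuous in $m$. Hence the infimum is upper semicontinuous and $v$ is
attained. Since the set of laws is compact and convex, Sion's minimax theorem
\cite{Sion} allows us to exchange the infimum and the maximum. So there is one
$g\in\mathcal A_i$ with $\int f_g\,dm\le v+\epsilon/2$ for all $m$.

We claim that for all large $T$ and all $\omega$ that are runs on $[0,T]$,
\begin{equation}
\int_0^Tf_g(S_t\omega)\,dt\le(v+\epsilon)T.\label{avg}
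\end{equation}
Otherwise take violating $\omega_l$ with $T_l\to\infty$, and let $m_l$ be the
distribution of $S_t\omega_l$ for $t$ uniform on $[0,T_l]$. A weak limit point $m$
is shift invariant. The closed set of runs on $[-s,s]$ has $m_l$-measure at least
$1-2s/T_l$, so $m$ is a stationary law. Upper semicontinuity gives
$\int f_g\,dm\ge v+\epsilon$, a contradiction.

It remains to implement $g(S_t\omega)$. For a positive lag, it is computable from
the permitted data except within a fixed distance of the ends of $[0,T]$, where we
put $\hat z=0$. For $i=0$ and $i=\kn$, replace $\xi_j^\circ(S_t\omega)$ by the state
$\xi_j(t)$ of (\ref{filter}), from which it differs by $O(e^{-\beta t})$. Also
$\int_0^Tq(S_t\omega)dt=\int_0^T|w|^2dt+O(1)$. These changes alter the left side of
(\ref{avg}) by a uniformly bounded amount. This proves $\rho_i(\mu)\le v$ and,
after enlarging $c$ to cover small $T$, also (\ref{perf}). \qed

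\noindent\emph{\textbf{Remark 1.}} Using the filters for $\epsilon=1,1/2,1/3,\dots$
one after another, on sufficiently long intervals, replaces $\epsilon T+c$ by
$o(T)$. The number $\beta$ is the rate at which (\ref{filter}) forgets its initial
state, not a decay rate of the estimation error. The proof gives no estimate of
$N$ or $c$.

\section{Robustness Against Unknown Nonlinear Uncertainty}

This section contains the main result and shows that neither its conclusion nor
its entropy hypothesis can be improved.

\subsection{The Separation Bound}

We use the variational principle for flows \cite{FH}: the entropy of
$\varphi_\tau$ under a flow-invariant probability measure is at most $\tau h$, and
if $h>0$ it is positive for some such measure. The following lemma says that, once
the past data are known, $\theta$ is of little further use in predicting future
data.

\begin{lemma}\label{lem}
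Let $m$ be a stationary law and $0<\tau<\infty$. If $f$ is $\Y_\tau$-measurable
with values in a set of diameter $K$, then
\begin{equation}
\|E_0^\theta f-E_0f\|^2\le\tfrac12K^2\tau h.\label{info}
\end{equation}
If $h=0$, then
\begin{equation}
E_0^\theta E_\infty=E_\infty E_0^\theta=E_0.\label{commute}
\end{equation}
\end{lemma}

\pf Fix a finite Borel partition of $\Theta$. Let $b_j$ be the cell containing
$\theta(j\tau)$, let $b=(b_0,\dots,b_{l-1})$, and let $\En$ denote Shannon entropy.
Then
\[
\En(b)\ge\En(b|\Y_0)-\En(b|\Y_{l\tau})
=\sum_{j=0}^{l-1}\big[\En(b|\Y_{j\tau})-\En(b|\Y_{(j+1)\tau})\big].
\]
In the chain rule
$\En(b|\mathcal F)=\En(b_j|\mathcal F)+\En(b|\mathcal F\vee\sigma(b_j))$, the last
term does not increase when $\mathcal F$ grows. So the $j$th summand is at least
$\En(b_j|\Y_{j\tau})-\En(b_j|\Y_{(j+1)\tau})$, which is independent of $j$ by
stationarity. Dividing by $l$ and letting $l\to\infty$ gives
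\[
\En(b_0|\Y_0)-\En(b_0|\Y_\tau)\le\tau h.
\]
The left side is at least the mutual information of $b_0$ and $f$ given $\Y_0$.
This information is the expected Kullback--Leibler divergence of the law of $f$
given $\Y_0$ and $b_0$ from its law given $\Y_0$. By Pinsker's inequality, the
squared total variation distance of two laws is at most half their divergence
\cite{Gray}. Their means differ by at most $K$ times that distance. Hence
\[
\big\|E[f\,|\,\Y_0\vee\sigma(b_0)]-E_0f\big\|^2\le\tfrac12K^2\tau h.
\]
Refining the partition so as to generate the Borel sets, we obtain (\ref{info})
by martingale convergence.

If $h=0$, then $E_0^\theta f=E_0f$ for all bounded $\Y_\tau$-measurable $f$ and all
$\tau$. By density this holds on $L_2(\Y_\infty)$. Thus $E_0^\theta E_\infty=E_0$, and
the other identity follows by taking adjoints. \qed

\begin{theorem}\label{thm:main}
Consider the system (\ref{sys1})--(\ref{bounds}) with $h=0$, for instance with
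constant uncertainty. Then for all $a,b\ge0$,
\begin{equation}
\rho_0\big(\sqrt{a^2+b^2}\,\big)\le\rho_\kn(a)+\rho_\infty(b),\label{sep}
\end{equation}
and consequently
\begin{equation}
\max(\mu_\kn,\mu_\infty)\le\mu_0\le\sqrt{\mu_\kn^2+\mu_\infty^2}.\label{pyth}
\end{equation}
If $h$ is only assumed finite, let $K$ be the diameter of $H\D$. Then for all
$a,b\ge0$, $r>0$ and $0<\tau<\infty$,
\begin{equation}
\rho_0\big(\sqrt{a^2+(1+r)b^2}\,\big)\le\rho_\kn(a)+(1+r)\rho_\tau(b)
+\tfrac12\big(1+r^{-1}\big)K^2\tau h.\label{seph}
\end{equation}
\end{theorem}

\pf Fix a stationary law and write $z=z(0)$. The operator $E_0^\theta-E_0$ is an
orthogonal projection, and its range is orthogonal to $z-E_0^\theta z$. Therefore
\[
\Er_0=\Er_\kn+\|(E_0^\theta-E_0)z\|^2.
\]
If $h=0$, this projection annihilates $E_\infty z$ by (\ref{commute}). We may
replace $z$ by $z-E_\infty z$ in the last term, and obtain
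\begin{equation}
\Er_0(m)\le\Er_\kn(m)+\Er_\infty(m).\label{mmse}
\end{equation}
Subtracting $(a^2+b^2)W(m)$ and applying Theorem~\ref{thm:var} to the three classes
gives (\ref{sep}), and with it the upper bound in (\ref{pyth}). The lower bound
holds because a filter is both an informed filter and a smoother.

For finite $h$, apply (\ref{info}) to $f=E_\tau z$, which lies in the convex set
$H\D$. This gives
\[
\|(E_0^\theta-E_0)z\|^2\le\Big(\sqrt{\Er_\tau}+K\sqrt{\tau h/2}\Big)^2
\le(1+r)\Er_\tau+\tfrac12(1+r^{-1})K^2\tau h,
\]
and (\ref{seph}) follows in the same way. \qed

\noindent\emph{\textbf{Remark 2.}} Suppose $h=0$ and that a design such as that of
\cite{AM} achieves level $a$ when the perturbation is copied into the observer.
Then $\rho_\kn(a)\le0$, so $\rho_0(\sqrt{a^2+b^2})\le\rho_\infty(b)$ and
$\inf_\mu\rho_0(\mu)=\inf_\mu\rho_\infty(\mu)$. A known-model Lipschitz margin
therefore does imply a robustness property for unknown perturbations: the least
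residual error is the same in real time as with the whole record in hand.

\subsection{Sharpness}

\begin{theorem}\label{thm:sharp}
For all $a,b,\epsilon>0$ there is a Lipschitz system of order four, with a
constant uncertainty taking two values, for which $\mu_\kn\le a$, $\mu_\infty\le b$
and $\mu_0^2\ge a^2+b^2-\epsilon$.
\end{theorem}

\pf Let $\theta=\pm1$, $\kappa=b/a$ and $\sigma>0$. Take $\D$ to be the unit ball,
$\bar w=1$, no input, and
\begin{gather*}
\dot x_1=-x_1+w_1,\quad\dot x_2=\sigma(x_1-x_2),\quad
\dot x_3=-x_3+|x_1|,\quad\dot x_4=-x_4+\theta|x_1|,\\
y_1=x_1-2x_2+\kappa w_2,\qquad y_2=x_3,\qquad z=(ax_1,\ bx_4).
\end{gather*}
We have $\frac{d}{dt}x_1^2\le w_1^2-x_1^2$ and $\frac{d}{dt}x_4^2\le x_1^2-x_4^2$.
Hence $\int x_1^2$ and $\int x_4^2$ are both at most $\int w_1^2+O(1)$.

\emph{Informed filter.} Since $x_4-\theta x_3$ decays exponentially, the estimate
$\hat z=(0,b\theta y_2)$ gives $\mu_\kn\le a$.

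\emph{Smoother.} Solve $\dot{\hat x}_2=\sigma(\hat x_2+y_1)$ backward from
$\hat x_2(T)=0$, and put $\hat x_1=y_1+2\hat x_2$. The errors $e_j=x_j-\hat x_j$
satisfy $\dot e_2=\sigma(e_2-\kappa w_2)$ and $e_1=2e_2-\kappa w_2$. Hence
\[
\int_0^T(e_1^2-\kappa^2w_2^2)\,dt=\frac2\sigma\big(e_2(T)^2-e_2(0)^2\big)\le\frac2\sigma,
\]
and $\hat z=(a\hat x_1,0)$ gives $\mu_\infty\le b$.

\emph{Filter.} For small $\eta>0$ form a cycle with three phases.
\begin{enumerate}
\item In unit time, steer $(x_1,x_2)$ from $0$ to $\eta(2,1)$ with $w_1=O(\eta)$.
Choose $w_2=O(\eta)$ so that $y_1=0$.
\item Put $w_1=(1+\sigma)x_1$ and $w_2=0$. With $t$ counted from the start of the
phase, $(x_1,x_2)=\eta e^{\sigma t}(2,1)$ and $y_1=0$. Stop when $x_2=1$.
\item Put $w=0$ until $|(x_1,x_2)|\le\eta$. Then steer $(x_1,x_2)$ to $0$ in unit
time with $w_1=O(\eta)$.
\end{enumerate}
Start from $x=0$ and repeat the cycle, multiplying $(x_1,x_2,w)$ in each cycle by
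an independent fair sign. Let $\theta$ be another such sign. Then $x_4=\theta x_3$,
and $x_3\ge0$ does not depend on any of the signs. During phase 2, the data so far
depend neither on $\theta$ nor on the current sign. Every filter therefore has
expected squared error at least $a^2x_1^2+b^2x_3^2$ there.

In phase 2 we have $x_3\ge(|x_1|-2\eta e^{-t})/(1+\sigma)$. As $\eta\to0$, the
integral of $x_1^2$ over this phase tends to $2/\sigma$, and the integral of
$|w|^2$ over the cycle tends to $2(1+\sigma)^2/\sigma$. The system is positively
homogeneous, so these runs can be scaled to satisfy (\ref{bounds}). It follows that
\[
\mu_0^2\ge a^2(1+\sigma)^{-2}+b^2(1+\sigma)^{-4}.
\]
Now take $\sigma$ small. \qed

\subsection{Necessity of Zero Entropy}

For an invertible measure-preserving map, the \emph{Pinsker algebra} is the
largest invariant $\sigma$-algebra on which the map has zero entropy. It is
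unchanged when the map is replaced by a nonzero power, and it contains the tail
$\sigma$-algebra of every finite-valued process generated by the map \cite{Glasner}.

\begin{theorem}\label{thm:conv}
Let $\varphi$ be any continuous flow on a compact metric space with $h>0$. For
every $M$ there is a second-order system (\ref{sys1})--(\ref{bounds}) driven by
$\varphi$ with $\mu_\kn=0$, $\mu_\infty\le1$ and $\mu_0\ge M$. Consequently,
(\ref{pyth}) holds for all systems driven by a given flow if and only if $h=0$.
\end{theorem}

\pf Choose a flow-invariant measure $\nu$ of positive entropy, and let $\Pi$ be
the Pinsker algebra of $\varphi_1$. Continuous functions are dense in $L_2(\nu)$,
so some continuous real $g$ is not $\Pi$-measurable. The continuous function
\[
\psi(\theta)=\ell\int_0^\infty e^{-\ell s}g(\varphi_{-s}\theta)\,ds
\]
tends uniformly to $g$ as $\ell\to\infty$. Fix $\ell$ so that the distance $c$ from
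$\psi$ to $L_2(\Pi)$ is positive. For an integer $\tau$ to be chosen, consider
\[
\dot x_1=\ell\big(g(\theta(t))-x_1\big),\qquad
\dot x_2=\ell\big(g(\varphi_{-\tau}\theta(t))-x_2\big),\qquad y=x_2+w,\qquad z=x_1,
\]
with $|x_1|,|x_2|\le\max|g|$ and $\bar w=1$. An informed filter can simulate $x_1$,
so $\mu_\kn=0$. Since $x_1(t)-x_2(t+\tau)$ decays exponentially, the smoother
$\hat z(t)=y(t+\tau)$, set to zero for $t>T-\tau$, gives $\mu_\infty\le1$.

Let $0<\epsilon<\min(1,c/4)$. By uniform continuity, there are an integer $N$ and a
finite-valued Borel function $\bar\psi$ with
\[
|\bar\psi(\varphi_{-s}\theta)-\psi(\theta)|\le\epsilon\qquad
\text{for all }\theta\text{ and }0\le s\le1/N.
\]
Let $\mathcal T_\tau$ be generated by the functions
$\bar\psi\circ\varphi_{-\tau-j/N}$, $j\ge0$. As $\tau\to\infty$, these
$\sigma$-algebras decrease to a tail $\sigma$-algebra of $\varphi_{1/N}$, which lies
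in $\Pi$. By reverse martingale convergence, we can fix $\tau$ so that $\psi$ has
distance at least $c/2$ from $L_2(\mathcal T_\tau)$.

Draw $\theta$ from $\nu$ and, independently, $s$ uniformly from $[0,1/N)$. Put
$s_t=s+t$ modulo $1/N$, and
\[
x_1(t)=\psi(\theta(t)),\qquad x_2(t)=\psi(\theta(t-\tau)),\qquad
y(t)=\bar\psi(\theta(t-\tau-s_t)).
\]
With $w=y-x_2$, this defines a stationary law with $|w|\le\epsilon$. The point
$\theta'=\varphi_{-s}\theta$ has law $\nu$ and is independent of $s$. The past of
$y$ is determined by $s$ and by $\mathcal T_\tau$-measurable functions of
$\theta'$. Also $|z(0)-\psi(\theta')|\le2\epsilon$. Therefore
$\sqrt{\Er_0}\ge c/2-2\epsilon$, while $W\le\epsilon^2$. Theorem~\ref{thm:var} gives
$\mu_0\ge c/(2\epsilon)-2$. Since $c$ does not depend on $\epsilon$, this exceeds $M$
for small $\epsilon$. \qed

\section{Design Conditions and the Tolerable Lipschitz Constant}

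We now return to the two objectives of \cite{AM}, with the uncertainty hidden from
the filter.

\subsection{Combined Performance via LMIs}

When filtering and smoothing are certified by quadratic inequalities with common
weights, the two squared levels need not be added. Put
$Q=H^TH+(\alpha_1\gamma^2+\alpha_2\delta^2)I$ and
\[
\mathcal M(P,F,\alpha)=\begin{bmatrix}
A^TP+PA-FC-C^TF^T+Q&PB-FD&P&PG\\
B^TP-D^TF^T&-\zeta I&0&0\\
P&0&-\alpha_1I&0\\
G^TP&0&0&-\alpha I\end{bmatrix}.
\]

\begin{theorem}\label{thm:lmi}
Consider the system (\ref{sys1})--(\ref{bounds}) with $h=0$. Suppose there are
scalars $\alpha_1,\alpha_2,\zeta>0$ and $\lambda\ge0$, symmetric matrices $P$ and
$X$, and matrices $F$ and $F'$, such that
\begin{align}
&P>0,\qquad\mathcal M(P,F,\alpha_2)<0,\label{lmi1}\\
&\mathcal M(X,F',\lambda)\le0.\label{lmi2}
\end{align}
No sign condition is imposed on $X$. Then
$\rho_0(\sqrt\zeta)\le\lambda\max|\Delta|^2$. In particular, $\mu_0\le\sqrt\zeta$
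if $\lambda=0$.
\end{theorem}

\pf Fix a stationary law. Define $w(0)$ as the limit of $l\int_{-1/l}^0w\,dt$ as
$l\to\infty$. It exists almost surely by Lebesgue's theorem and stationarity, and
$\|w(0)\|^2=W(m)$. All processes below have the form $t\mapsto f\circ S_t$. They are
mean-square continuous, their second moments do not depend on $t$, and
(\ref{sys1})--(\ref{sys2}) hold in $L_2(m)$. Write $\|f\|_Q=\|Q^{1/2}f\|$.

Let $\bar x(t)=E_tx(t)\in\D$, and set
\[
d=\Delta(\theta(t),x,u),\quad\bar d=\Delta(\theta(t),\bar x,u),\quad
v_1=\Phi(x,u)-\Phi(\bar x,u),\quad v_2=d-\bar d.
\]
Then $\|v_1\|\le\gamma\|x-\bar x\|$ and $\|v_2\|\le\delta\|x-\bar x\|$. The orthogonal
projection $J=E_\infty^\theta-E_\infty$ commutes with the shifts and annihilates
every function of the data. Applying it to the plant gives
\[
\tfrac{d}{dt}Jx=A\,Jx+Jv_1+G\,Jd+B\,Jw,\qquad C\,Jx+D\,Jw=0.
\]
Evaluate (\ref{lmi2}) on $(Jx,Jw,Jv_1,Jd)$ and take expectations. The terms in $F'$
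vanish. The terms in $X$ form the derivative of a constant second moment. Thus
\begin{equation}
\|Jx\|_Q^2\le\zeta\|Jw\|^2+\alpha_1\|Jv_1\|^2+\lambda\|Jd\|^2.\label{part1}
\end{equation}

Now write $f^c=(I-J)f$. Since $\bar d(t)$ is $\Y_t\vee\sigma(\theta)$-measurable,
(\ref{commute}) gives $\bar d^c(t)=E_\infty\bar d(t)=E_t\bar d(t)$. Hence
$g=\Phi(\bar x,u)+G\bar d^c$ is $\Y_t$-measurable at time $t$, and
\[
\dot x^c=Ax^c+g+v_1^c+Gv_2^c+Bw^c,\qquad y=Cx^c+Dw^c.
\]
Put $L=P^{-1}F$. By (\ref{lmi1}), $A-LC$ is Hurwitz, so
\[
\hat x(t)=\int_{-\infty}^te^{(A-LC)(t-s)}\big(g(s)+Ly(s)\big)\,ds
\]
is well defined and $\Y_t$-measurable. The error $e=x^c-\hat x$ satisfies
$\dot e=(A-LC)e+(B-LD)w^c+v_1^c+Gv_2^c$. Evaluating (\ref{lmi1}) on
$(e,w^c,v_1^c,v_2^c)$ and taking expectations gives
\begin{equation}
\|e\|_Q^2\le\zeta\|w^c\|^2+\alpha_1\|v_1^c\|^2+\alpha_2\|v_2^c\|^2.\label{part2}
\end{equation}
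Since $Je=0$, the decomposition $x-\hat x=Jx+e$ is orthogonal. Adding (\ref{part1})
and (\ref{part2}), and using the optimality of the conditional mean, we get
\[
\|x-\bar x\|_Q^2\le\|x-\hat x\|_Q^2
\le\zeta W(m)+(\alpha_1\gamma^2+\alpha_2\delta^2)\|x-\bar x\|^2+\lambda\|d\|^2.
\]
By the definition of $Q$, this says $\Er_0(m)\le\zeta W(m)+\lambda\|d\|^2$.
Theorem~\ref{thm:var} completes the proof. \qed

\noindent\emph{\textbf{Remark 3.}} For fixed $\gamma$ and $\delta$, minimizing a
weighted sum of $\zeta$ and $\lambda$ subject to (\ref{lmi1})--(\ref{lmi2}) is a
convex multiobjective problem. The test is sufficient only. It certifies that a
filter (\ref{filter}) with this performance exists, up to $\epsilon$, but does not
compute $R$.

\subsection{The Maximum Tolerable Uncertainty}

Take $H=I$. We say that the uncertainty is \emph{tolerated} if
$\inf_\mu\rho_0(\mu)\le0$. By Theorem~\ref{thm:var}, this means that a filter
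(\ref{filter}) can make the residual mean-square error as small as desired, with
a finite disturbance gain.

Let $G$ have full column rank. Let $\V$ be the largest subspace of $\ker C$ with
$A\V\subset\V+\operatorname{im}G$. Choose $\Gamma$ with $(A+G\Gamma)\V\subset\V$
\cite{TSH}, and let $Z$ be the restriction of $A+G\Gamma$ to $\V$. If
\begin{equation}
\begin{bmatrix}sI-A&-G\\C&0\end{bmatrix}\label{pencil}
\end{equation}
lacks full column rank at some point of the imaginary axis, put $\delta^*=0$.
Otherwise put
\begin{equation}
\delta^*=\min_{\sigma>0}\ \min_{0\ne v\in\V_\sigma}\ \sup_{t\in\mathbb R}
\frac{|\Gamma e^{Zt}v|}{|e^{Zt}v|},\qquad\min\emptyset=\infty.\label{margin}
\end{equation}
Here $\V_\sigma$ is spanned by the real and imaginary parts of the eigenvectors of
$Z$ whose eigenvalues have real part $\sigma$. A finite minimum is attained, by
lower semicontinuity on the unit sphere. If the unstable eigenvalues of $Z$ are
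real, (\ref{margin}) is the least value of $|d|/|v|$ subject to
$(\sigma I-A)v=Gd$, $Cv=0$ and $\sigma>0$.

\begin{theorem}\label{thm:margin}
Fix $A,B,C,D$ and $G$ of full column rank, and let $\Phi$ depend only on $u$. If
$\delta<\delta^*$, every uncertainty with Lipschitz constant $\delta$ and $h=0$ is
tolerated, for every such $\Phi$ and all bounds (\ref{bounds}). If
$\delta\ge\delta^*$, there are such a $\Phi$, bounds (\ref{bounds}), and a constant
uncertainty with Lipschitz constant $\delta$ and at most two values, which is not
tolerated.
\end{theorem}

\pf Let $\delta<\delta^*$. Then (\ref{pencil}) has full column rank on the
imaginary axis, so $Z$ has no eigenvalue there. Also
$\V\cap\operatorname{im}G=\{0\}$. Indeed, if $0\ne Gd\in\V$ and $v=-Z^{-1}Gd$, then
$(v,\Gamma v+d)$ is a null vector of (\ref{pencil}) at $s=0$.

Consider two runs with $w=0$ and the same data on an interval. Their difference
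satisfies $\dot e=Ae+Gd$ and $Ce=0$. The span of the values of $e$ has the property
defining $\V$, so $e(t)\in\V$. Then $G(d-\Gamma e)\in\V$, whence $d=\Gamma e$ and
$\dot e=Ze$.

If the runs are complete and share all their data, then $e$ is bounded on
$\mathbb R$, so $e=0$. Suppose instead that they share $\theta$ and the data on
$(-\infty,0]$. On this half-line $e$ is bounded and $|\Gamma e|\le\delta|e|$. If
$e\ne0$ there, the Jordan form of $Z$ gives, as $t\to-\infty$,
\[
e(t)=t^je^{\sigma t}\big(p(t)+o(1)\big),\qquad p(t)=e^{-\sigma t}e^{Zt}v,
\]
with $j\ge0$, $\sigma>0$ and $0\ne v\in\V_\sigma$. Thus
$|\Gamma p|\le\delta|p|+o(1)$. Since $p$ is almost periodic,
$|\Gamma p|\le\delta|p|$ for all $t$. This contradicts $\delta<\delta^*$.

On the compact set of complete runs with $w=0$, the state $x(0)$ is therefore a
continuous function of all the data, and also of $\theta$ and the past data. So
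$W(m)=0$ implies $\Er_\infty(m)=\Er_\kn(m)=0$, and then $\Er_0(m)=0$ by (\ref{mmse}).
If $\rho_0(\mu)\ge\epsilon>0$ for all $\mu$, the nested nonempty compact sets
$\{m:\Er_0-\mu^2W\ge\epsilon\}$ have a common point. It has $W=0$ and
$\Er_0\ge\epsilon$, which is impossible. This proves the first assertion.

For the converse we use runs with $w=0$ and choose the bounds (\ref{bounds}) to
contain them. Suppose first that $(v,d)\ne0$ is a null vector of (\ref{pencil}) at
$s=\mathrm i\omega_0$, chosen real if $\omega_0=0$. Then $v\ne0$. Take $\Phi=0$,
$u=(\cos\omega_0t,\sin\omega_0t)$ and $\Delta=\pm\operatorname{Re}((u_1+\mathrm iu_2)d)$.
The two runs $x=\pm\operatorname{Re}(e^{\mathrm i\omega_0t}v)$ have the same data, so
the uncertainty is not tolerated.

Otherwise let $\sigma$ and $v$ attain (\ref{margin}), and define $p$ as above. It
is bounded, bounded away from zero, and satisfies $|\Gamma p|\le\delta|p|$. Take
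$u=(u_1,u_2)\in\mathbb R^n\times\mathbb R^n$, with $u_2$ in the closure of
$p(\mathbb R)$, and
\[
\Phi(u)=u_1,\qquad\Delta(x,u)=\Gamma u_2\,u_2^Tx/|u_2|^2.
\]
Let $b(t)=s_j\sin^2\pi t$ on $[j,j+1]$, where the $s_j$ are independent fair signs.
Put
\[
u_1=bp,\qquad u_2=p,\qquad x(t)=-p(t)\int_t^\infty e^{\sigma(t-r)}b(r)\,dr.
\]
Since $\dot p+\sigma p=(A+G\Gamma)p$, this is a bounded run with $y=0$. For
$t\in[j,j+1)$, the data so far are independent of $s_{j+1}$, whose coefficient in
$x(t)$ is bounded away from zero. The expected squared error of every filter thus
has a positive lower bound that is uniform in $t$. \qed

\section{Illustrative Examples}

\noindent\emph{\textbf{Example 1.}} Take the pair used in \cite[Example 1]{AM},
\[
A=\begin{bmatrix}0&1\\1&-1\end{bmatrix},\qquad C=\begin{bmatrix}0&1\end{bmatrix}.
\]
For $G=I$, the matrix (\ref{pencil}) has more columns than rows, so $\delta^*=0$.
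An unknown perturbation entering every state equation can thus force a residual
error, however small its Lipschitz constant. Remark 2 and Theorem~\ref{thm:lmi}
address the size of that residual.

Now let $G=(\cos\vartheta,\sin\vartheta)^T$ with $\sin\vartheta\ne0$. Keeping
$x_2=0$ requires $d=-x_1/\sin\vartheta$, and then $\dot x_1=-x_1\cot\vartheta$. Hence
\[
\delta^*=\infty\ \text{ if }\cot\vartheta>0,\qquad
\delta^*=0\ \text{ if }\cot\vartheta=0,\qquad
\delta^*=\frac1{|\sin\vartheta|}\ \text{ if }\cot\vartheta<0.
\]
In the last case the invariant zero is unstable, so no unknown input observer
exists \cite{Hautus}. Every zero entropy uncertainty with $\delta<\delta^*$ is
nevertheless tolerated.

\medskip
\noindent\emph{\textbf{Example 2.}} Keep $A$ and $C$, and take
$G=(1,-1)^T/\sqrt2$, $H=I$, $\gamma=0$ and any $B$ and $D$. The zero is at $s=1$ and
$\delta^*=\sqrt2$. Choose $\lambda=0$ and
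\[
P=\begin{bmatrix}1&-2\alpha_2\\-2\alpha_2&4\alpha_2^2+1\end{bmatrix},\qquad
X=-(1+\alpha_2\delta^2)\begin{bmatrix}1&1\\1&1\end{bmatrix}.
\]
Since $XG=0$, the last row and column in (\ref{lmi2}) vanish. Take $F=F'=lC^T$ with
$l$ large, and then $\zeta$ and $\alpha_1$ large. By Schur complements, it suffices
to check both inequalities on the vector $(1,0)^T$ spanning $\ker C$. They become
\[
\alpha_2(\delta^2-2)+3+\frac1{2\alpha_2}<0,\qquad-(1+\alpha_2\delta^2)<0.
\]
Both hold for large $\alpha_2$ when $\delta<\sqrt2$. So for $h=0$,
Theorem~\ref{thm:lmi} gives a finite level $\mu_0$ throughout the range allowed by
Theorem~\ref{thm:margin}. The freedom in the sign of $X$ is essential. Evaluating
(\ref{lmi2}) on $((1,0)^T,0,0,\sqrt2)$ gives $\lambda\ge X_{11}+1/2$, so a positive
definite $X$ would force $\lambda>1/2$.

\section{Conclusions}

For bounded runs and compact families of nonlinearities, the squared long-run
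$H_\infty$ level of filtering with an unknown model is at most the sum of the
squared levels of filtering with a known model and smoothing with an unknown one.
The bound is sharp, and among uncertainties generated by compact flows it holds
for all plants exactly in the zero entropy case. In that case we also obtained a
sufficient LMI test and, for nominal dynamics linear in the state, the exact
worst-case threshold on the tolerable Lipschitz constant. All these guarantees
concern mean-square error over long horizons. The order of the filter and the
size of its transient remain to be estimated.

\end{document}
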